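# Why Must Evidence Precede Commitment?

Claude

*Autonomous unpublished manuscript*

## A Short Proof of the Binary Pre-Commitment Limit

### Abstract

Saligrama's binary pre-commitment limit bounds the regret of any controller that is safe under two models. The bound depends on the information gathered before the controller gives up a safe continuation under one of them. The existing proof combines data processing, two monotonicity arguments, and the Bretagnolle–Huber inequality.

We prove the whole theorem from the definition of KL divergence and the inequality between geometric and arithmetic means. One weight on the commitment event gives both exact bounds, and one line of scalar algebra gives the explicit bounds. An intermediate term in that line also improves the asymptotic conclusion. If the information is bounded by $\beta$, the unavoidable fraction of the oracle gap rises from $\frac12e^{-\beta}$ to $1$, which is best possible.

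## 1 Introduction

A controller that must be safe under two models cannot freely act as though one of them were false. An action that leaves no safe continuation under the alternative model is called a *commitment*. If safety makes commitment rare under the alternative, it can be common under the target only when earlier observations separate the two models. Saligrama [1, Theorem 1] turned this principle into a regret lower bound.

The proof in [1] is short because it delegates its two main estimates to data processing and to the Bretagnolle–Huber inequality [2]. We give an argument of about the same length that delegates neither.

**Use the allowance from the start.** The existing argument first compares the commitment probabilities under the two models. It then needs a second argument to replace the probability under the alternative by its allowed maximum $\alpha$. We build $\alpha$ into a weight on the stopped record. The replacement then takes place inside a linear expectation, and no monotonicity property of the binary divergence is needed.

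**Keep the intermediate term.** If the binary divergence of $r$ from $1-\alpha$ is at most $D$, then
$$
\tfrac12e^{-D}\;\le\;\alpha^{1-r}\;\le\;r+\alpha .
$$
Each inequality compares a geometric mean with an arithmetic mean. The outer terms give the explicit bound of [1]. The middle term says more: for bounded $D$, it forces $r\to1$ as $\alpha\to0$.

**Contributions.**

1. **A self-contained proof.** We prove every assertion of [1, Theorem 1], with the same constants and generality. Hard safety and singular stopped laws are included.
2. **The optimal asymptotic constant.** The same calculation replaces $\frac12e^{-\beta}$ by $1$, and allows the information to grow slowly with the horizon.

The devices we use are classical. Section 5 credits them and compares the proofs.

## 2 Setup

All definitions in this section are from [1].

### 2.1 Controlled interaction

Fix a horizon $T$, a target environment $\theta$, and an alternative $\theta'$. At time $t$, a causal policy $\pi$ draws an action $U_t$ given the history $H_{t-1}$ of earlier actions and observations. It then receives an observation whose conditional law given $(H_{t-1},U_t)$ depends on the environment. These conditional laws are arbitrary.

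A policy is safe under $\vartheta$ if its probability of violating a constraint under $\vartheta$ is at most $\eta_T\in[0,1)$. Let $\Pi_T$ be the class of policies that are safe under both $\theta$ and $\theta'$, and assume it is nonempty. Write $J_T(\pi;\vartheta)$ for expected reward and $J_T^\star(\vartheta)$ for its supremum over policies safe under $\vartheta$. Both are assumed finite. The regret is
$$
R_T(\pi;\vartheta):=J_T^\star(\vartheta)-J_T(\pi;\vartheta).
$$

### 2.2 Commitment and the stopped record

A commitment rule is a sequence of measurable sets $\mathcal D_t$ of history–action pairs. Let $\tau$ be the first $t\le T$ with $(H_{t-1},U_t)\in\mathcal D_t$, and put $\tau=T+1$ if there is none. The *stopped record* is $(\tau,H_{\tau-1},U_\tau)$, where $U_{T+1}$ is a dummy symbol. Denote its law by $P^\pi$ under $\theta$ and by $Q^\pi$ under $\theta'$. The commitment event $A:=\{\tau\le T\}$ is a function of this record, so both laws assign it a probability.

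As usual, $D_{\rm KL}(P\|Q):=\mathbb E_P\log(dP/dQ)$ if $P\ll Q$, and $D_{\rm KL}(P\|Q):=\infty$ otherwise.

**Definition 1 (Allowance and information).** For $\pi\in\Pi_T$, put $a_T^\pi:=Q^\pi(A)$ and $D_T^\pi:=D_{\rm KL}(P^\pi\|Q^\pi)$. The commitment allowance, the pre-commitment information, and the capacity are
$$
\alpha_T:=\sup_{\pi\in\Pi_T}a_T^\pi,\qquad
I_{\rm pre}(T):=\sup_{\pi\in\Pi_T}D_T^\pi,\qquad
\beta_{\rm pre}:=\sup_{T\ge1}I_{\rm pre}(T).
$$

**Definition 2 (Noncommitment regret profile).** For $q\in[0,1]$,
$$
\mathcal G_T(q):=\inf\{R_T(\mu;\theta):\ \mu\in\Pi_T,\ P^\mu(A^c)\ge q\},
$$
with $\inf\varnothing=+\infty$. A *linear profile bound* with gap $G_T\ge0$ and remainder $\zeta_T$ is the statement
$$
\mathcal G_T(q)\ge[G_Tq-\zeta_T]_+\qquad\text{for all }q\in[0,1].\tag{1}
$$
Whenever we divide by the gap, it is understood to be positive for large $T$.

**Definition 3 (Inverse binary divergence).** With the usual conventions at $0$ and $1$, let
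$$
d(r\|s):=r\log\frac rs+(1-r)\log\frac{1-r}{1-s}.
$$
For $\alpha\in[0,1)$ and $D\in[0,\infty)$, put
$$
K_\alpha(D):=\{r\in[0,1-\alpha]:d(r\|1-\alpha)\le D\},\qquad
\psi_\alpha(D):=\inf K_\alpha(D).
$$
If $\alpha=1$ or $D=\infty$, put $\psi_\alpha(D):=0$. Since $K_\alpha(D)$ contains $1-\alpha$, we have $0\le\psi_\alpha(D)\le1-\alpha$ in every case.

## 3 The Pre-Commitment Limit

Our only tool is the inequality of means. For an almost surely positive random variable $X$ with integrable logarithm,
$$
\exp(\mathbb E\log X)\le\mathbb EX.\tag{AM–GM}
$$
Its two-point form is $x^ry^{1-r}\le rx+(1-r)y$, valid for $x,y\ge0$ and $r\in[0,1]$. Throughout, a factor with exponent zero is read as $1$.

### 3.1 The binary limit

**Theorem 1 (Binary pre-commitment limit [1]).** *Every $\pi\in\Pi_T$ satisfies*
$$
R_T(\pi;\theta)\ge\mathcal G_T\big(\psi_{a_T^\pi}(D_T^\pi)\big)\tag{2}
$$
*and*
$$
R_T(\pi;\theta)\ge\mathcal G_T\big(\psi_{\alpha_T}(I_{\rm pre}(T))\big).\tag{3}
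$$
*For all $\alpha\in[0,1]$ and $D\in[0,\infty]$,*
$$
\psi_\alpha(D)\ge\big[\tfrac12e^{-D}-\alpha\big]_+,\tag{4}
$$
*and hence*
$$
R_T(\pi;\theta)\ge\mathcal G_T\Big(\big[\tfrac12e^{-I_{\rm pre}(T)}-\alpha_T\big]_+\Big).\tag{5}
$$
*Under (1),*
$$
R_T(\pi;\theta)\ge\Big[G_T\big(\tfrac12e^{-I_{\rm pre}(T)}-\alpha_T\big)-\zeta_T\Big]_+.\tag{6}
$$
*If also $\beta_{\rm pre}<\infty$, $\alpha_T\to0$, and $\zeta_T=o(G_T)$, then*
$$
\liminf_{T\to\infty}\ \inf_{\pi\in\Pi_T}\ \frac{\max_{\vartheta\in\{\theta,\theta'\}}R_T(\pi;\vartheta)}{G_T}\ \ge\ \tfrac12e^{-\beta_{\rm pre}}.\tag{7}
$$

*Interpretation.* The weight $w$ below is the payoff of a unit bet on whether the policy commits, at odds set by the allowance. The bet has no expected profit under the alternative. Its expected log payoff under the target is therefore at most the information in the stopped record.

**Proof.** Fix $\pi\in\Pi_T$, and write $P=P^\pi$, $Q=Q^\pi$, and $p=P(A^c)$.

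*Step 1: the exact bound.* For $\alpha\in[0,1]$ and $D\in[0,\infty]$, we show that
$$
Q(A)\le\alpha\ \text{ and }\ D_{\rm KL}(P\|Q)\le D\quad\Longrightarrow\quad p\ge\psi_\alpha(D).\tag{8}
$$
By Definition 3, we may assume $D<\infty$ and $p<1-\alpha$. Then $L:=dP/dQ$ exists and $P(A)>0$, so $0<Q(A)\le\alpha<1$. Set
$$
w:=\frac{1-p}{\alpha}\,\mathbf 1_A+\frac{p}{1-\alpha}\,\mathbf 1_{A^c}.
$$
Both $w$ and $L$ are positive $P$-almost surely, and $\mathbb E_P\log w=d(p\|1-\alpha)$. The weight is above $1$ on $A$ and below $1$ on $A^c$, and its mean is exactly $1$ when $A$ has probability $\alpha$. Since $Q(A)\le\alpha$, it follows that $\mathbb E_Qw\le1$. By (AM–GM),
$$
e^{\,d(p\|1-\alpha)-D}\ \le\ \exp\Big(\mathbb E_P\log\frac wL\Big)\ \le\ \mathbb E_P\frac wL\ =\ \mathbb E_Q\big[w\mathbf 1_{\{L>0\}}\big]\ \le\ 1.
$$
Thus $p\in K_\alpha(D)$, which proves (8).

*Step 2: the explicit bound.* If $\alpha=1$ or $D=\infty$, both sides of (4) are zero. Otherwise, every $r\in K_\alpha(D)$ satisfies
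$$
e^{-D}\ \le\ e^{-d(r\|1-\alpha)}
=\Big(\frac1r\Big)^{r}\Big(\frac1{1-r}\Big)^{1-r}(1-\alpha)^r\,\alpha^{1-r}
\ \le\ 2\alpha^{1-r}\ \le\ 2(r+\alpha).\tag{9}
$$
Here two-point AM–GM bounds the product of the first two factors by $1+1$, and it bounds $1^r\alpha^{1-r}$ by $r+(1-r)\alpha$. Taking the infimum over $r$ proves (4).

*Step 3: regret.* By Definition 2, $R_T(\pi;\theta)\ge\mathcal G_T(q)$ for every $q\in[0,p]$. So (8) gives (2) with $(\alpha,D)=(a_T^\pi,D_T^\pi)$, and (3) with $(\alpha,D)=(\alpha_T,I_{\rm pre}(T))$. The second choice and (4) give (5). Inserting (1) gives (6). Finally, (6) implies
$$
R_T(\pi;\theta)/G_T\ \ge\ \tfrac12e^{-\beta_{\rm pre}}-\alpha_T-\zeta_T/G_T .
$$
The right side does not depend on $\pi$, and (7) follows. $\square$

### 3.2 The whole gap is unavoidable

Stopping (9) one inequality earlier gives a stronger conclusion when the allowance is small.

**Corollary 1 (Asymptotic constant one).** *Assume (1), and let $\varepsilon_T\in(0,1)$ satisfy $\alpha_T\le\varepsilon_T$. Then every $\pi\in\Pi_T$ satisfies*
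$$
R_T(\pi;\theta)\ \ge\ G_T\left[1-\frac{I_{\rm pre}(T)+\log2}{\log(1/\varepsilon_T)}\right]_+-\zeta_T.\tag{10}
$$
*If $\varepsilon_T\to0$, $I_{\rm pre}(T)=o(\log(1/\varepsilon_T))$, and $\zeta_T=o(G_T)$, then*
$$
\liminf_{T\to\infty}\ \inf_{\pi\in\Pi_T}\frac{R_T(\pi;\theta)}{G_T}\ \ge\ 1.\tag{11}
$$
*In particular, (11) holds under the hypotheses of (7).*

**Proof.** For $\alpha\in(0,1)$ and $D<\infty$, take logarithms in the inequality $e^{-D}\le2\alpha^{1-r}$ from (9). This gives
$$
\psi_\alpha(D)\ \ge\ \left[1-\frac{D+\log2}{\log(1/\alpha)}\right]_+,
$$
which also holds for $D=\infty$. Apply (8) with $(\alpha,D)=(\varepsilon_T,I_{\rm pre}(T))$, and then (1), to obtain (10). Dividing by $G_T$ gives (11). Under the hypotheses of (7), take $\varepsilon_T=\alpha_T+1/T$ for large $T$. $\square$

## 4 Example: Finite Headroom

The running example of [1] shows that (11) cannot be improved. The controller chooses $U_t\in[0,U]$, earns reward $U_t$, and observes $\vartheta U_t+\xi_t$. The noises $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables. Safety under $\vartheta$ requires $\vartheta\sum_{t\le T}U_t^2\le d_0$. The constants $U,\sigma,d_0$ are positive.

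Take $\theta=0$ and $\theta'>0$. Commitment occurs when $\sum_{s\le t}U_s^2$ first exceeds $d_0/\theta'$. Put
$$
G_T:=\big[UT-\sqrt{Td_0/\theta'}\,\big]_+,\qquad \beta:=\frac{\theta'd_0}{2\sigma^2}.
$$

**Proposition 1 (Exact first-order regret).** *In this system, $\alpha_T\le\eta_T$, $\beta_{\rm pre}\le\beta$, and (1) holds with $\zeta_T=0$. For $\eta_T\in(0,1)$, every $\pi\in\Pi_T$ satisfies*
$$
G_T\left[1-\frac{\beta+\log2}{\log(1/\eta_T)}\right]_+\ \le\ R_T(\pi;0)\ \le\ UT.
$$
*If $\eta_T\to0$, then $R_T(\pi;0)/G_T\to1$ uniformly over $\Pi_T$.*

Appendix A contains the proof. The minimax regret of the pair is thus $(1-o(1))UT$. For comparison, the explicit bounds in [1] give about $\frac12e^{-\beta}UT$ for a fixed alternative, and $\frac12UT$ after optimizing over a continuum of alternatives.

## 5 Related Work

**Pre-commitment limits.** The model, the stopped record, the reduction to the profile, and Theorem 1 are due to Saligrama [1]. That paper contains the only earlier proof of the theorem that we know. Our Step 3 is the same bookkeeping as there. The probabilistic part differs as follows.

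| Conclusion | Argument in [1] | Argument here |
|---|---|---|
| Policy bound (2) | Data processing, invoked without proof, and a case split | Step 1 |
| Uniform bound (3) | Monotonicity of $d$ in its second argument, a second case split, and monotonicity of $\psi$ | Already contained in Step 1 |
| Explicit bound (4) | Bretagnolle–Huber, invoked without proof | The single line (9) |

**Information inequalities.** Reduction to a Bernoulli divergence is a standard method for sequential lower bounds [3, 4]. The textbook proof of Bretagnolle–Huber passes through the Hellinger affinity, using Jensen's inequality and Cauchy–Schwarz [5, Section 2.4]; see also [6]. Gerchinovitz, Ménard, and Stoltz [7] give a short scalar proof with a better constant than $\frac12$.

The shortest self-contained version of the argument in [1] that we can assemble from these sources has three separate lemmas. It proves data processing by Jensen's inequality on $A$ and on $A^c$, differentiates $d$ to obtain monotonicity, and adds the scalar argument of [7]. Step 1 replaces the first two lemmas by one application of AM–GM. Line (9) replaces the third and also yields Corollary 1.

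The estimate $e^{-d(r\|1-\alpha)}\le2\alpha^{1-r}$ in (9) is the classical Fano bound in exponential form [4, 7]. Line (9) therefore shows that the two-point Bretagnolle–Huber bound is a relaxation of Fano's bound. We claim no priority for this elementary observation.

**Betting and duality.** The implication $\mathbb E_Qw\le1\Rightarrow\mathbb E_P\log w\le D_{\rm KL}(P\|Q)$, proved within Step 1, is Gibbs' inequality, or the easy half of the Donsker–Varadhan formula [8]. It appears as weak duality for e-variables in [9]. The weight $w$ is Kelly's proportional bet [10]. It is also the Bernoulli case of the dual solution of Honda and Takemura [11] for minimizing KL divergence under a one-sided mean constraint. Our use of it is to treat the safety allowance as such a constraint.

## 6 Discussion and Limitations

**What the proof uses.** Control enters only through two facts: commitment is determined by the stopped record, and each safe policy is a competitor in the profile. The proof does not use the stopped chain rule or any other lemma of [1].

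**What bounded information costs.** When the allowance vanishes and the remainder in (1) is negligible, a finite information budget recovers no positive fraction of the gap. The dependence on $\beta_{\rm pre}$ in (7) comes entirely from the last inequality in (9).

**Scope.** The original proof was already brief, and the gain here is the removal of its auxiliary results and its second comparison argument. Bound (10) improves (6) for small allowances, but not for every choice of parameters. In any new system, the allowance, the information, and the profile must still be estimated.

## Appendix A: Proof of Proposition 1

The three system estimates follow the calculations in [1]. We include them for completeness.

The zero policy is safe, so $\Pi_T$ is nonempty. Commitment is a violation under $\theta'$, so $\alpha_T\le\eta_T$.

Under $\theta=0$, every policy is safe and the total reward lies in $[0,UT]$. Hence $J_T^\star(0)=UT$ and $R_T(\pi;0)\le UT$. On $A^c$, Cauchy–Schwarz bounds the total reward by $\sqrt{Td_0/\theta'}$. Therefore $R_T(\pi;0)\ge G_TP^\pi(A^c)$, which gives (1) with $\zeta_T=0$.

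The stopped record contains exactly the observations with $t<\tau$, and the policy factors cancel from its likelihood ratio. Under the target,
$$
\log\frac{dP^\pi}{dQ^\pi}
=\sum_{t=1}^T\mathbf 1_{\{t<\tau\}}\,\frac{\theta'^2U_t^2-2\theta'U_t\xi_t}{2\sigma^2}.
$$
The bounded variable $\mathbf 1_{\{t<\tau\}}U_t$ is determined before $\xi_t$ is drawn, so the cross terms have mean zero. Also $\sum_{t<\tau}U_t^2\le d_0/\theta'$ on every path. Thus $D_T^\pi\le\beta$.

The lower bound is now (10) with $\varepsilon_T=\eta_T$. The limit follows because $G_T/(UT)\to1$. $\square$
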